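# Falsification of Observational Studies via Designed Enrolment: Sharp Trial Sizes under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Randomized Controlled Trial (RCT)* can falsify an observational study by showing that the two disagree about a conditional treatment effect. The *Maximum Moment Restriction (MMR)* test of Hussain et al. (2023) looks for such a disagreement in a trial that has already been run. We ask how small the trial can be if its enrolment is designed for this purpose. We assume that the observational effect function is known, that patients can be enrolled at any chosen covariate value, and that the noise is Gaussian with known variance. For biases that are constant on many equal subgroups, or Hölder smooth, we determine the smallest trial that detects a root-mean-square bias $\rho\to0$, including the leading constant. We do so for every fixed number of stages and for fully sequential trials. Design replaces a polynomial cost of searching over subpopulations by a logarithmic one, and no design removes the logarithm. An optimal sequential design follows a lightly randomized rule: keep enrolling from a subgroup while its MMR statistic is positive. The rule also has finite-sample error guarantees for arbitrary bounded signals.

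## 1 INTRODUCTION

Observational data are often the only source large enough to describe how a treatment effect varies between patients. Whether that description can be trusted depends on assumptions of internal and external validity. Hussain et al. (2023) showed that an RCT makes these assumptions testable. They imply that a bias function $\Delta(x)$, the difference between the observational and experimental conditional average treatment effects (CATEs), is zero. The MMR test checks this across all subpopulations at once.

Checking many subpopulations costs power. In their Appendix G, Hussain et al. compare a test of the average effect with separate subgroup tests, and find that the winner depends on how the bias is spread. That comparison holds the trial fixed. With $K$ subgroups and representative enrolment, detecting a small root-mean-square bias $\rho$ takes at least of order $\sqrt K/\rho^2$ patients, whichever test is used. A large improvement must therefore come from the choice of whom to enrol.

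We determine how large that improvement can be. Suppose that the observational CATE is known, and that each pair of patients enrolled at a chosen $x$ gives a $\mathcal N(\Delta(x),\sigma^2)$ signal. Let $\Lambda=\log\min\{K,\rho^{-2}\}$, and let $\lambda=\log\frac{1-\alpha}{\beta}$ for error probabilities $\alpha$ and $\beta$. As $\rho\to0$ and $K\to\infty$, the smallest possible number of pairs is asymptotic to $\lambda\sigma^2/\rho^2$ times the following factor.

| Enrolment | Factor |
|---|---|
| Chosen in advance, possibly at random | $\Lambda^2$ |
| Two stages | $2\Lambda\log\Lambda$ |
| Three stages | $2\Lambda\log\log\Lambda$, and so on |
| Fully sequential | $\sqrt{2/(\pi e)}\;\Lambda$ |

The same table holds for $s$-Hölder biases in $d$ dimensions, with $\Lambda=\frac{2d}{2s+d}\log(1/\rho)$. Smoothness and dimension then affect only the constant.

That repeated sampling can reduce the cost to $\rho^{-2}$ times logarithmic factors is a known idea (Levin, 1987; Goldreich, 2014). The lower bounds that we know for sequential designs are of order $\rho^{-2}$ (Castro, 2014). Our results close this gap.

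**Contributions**: (i) In the Gaussian model, we prove lower bounds for all designs and tests, through an inequality that limits power jointly against diffuse and concentrated biases. (ii) We construct designs that match these bounds, constants included. (iii) We show that the MMR statistic itself supplies an optimal sequential enrolment rule. Its analysis rests on an exact identity valid for every bounded signal distribution.

## 2 SETUP AND MOTIVATING EXAMPLE

### 2.1 Notation & Assumptions

Let $X\in\mathcal X$ denote the covariates, with law $P_X$ in the population eligible for the trial. Let $\mu_a(x)$ be the observational mean outcome under treatment $a\in\{0,1\}$, and let $\tau(x)$ be the CATE in the trial. Define

$$\Delta(x)=\mu_1(x)-\mu_0(x)-\tau(x),\qquad \|\Delta\|^2=\mathbb E[\Delta(X)^2].$$

The validity assumptions of Hussain et al. (2023) imply $H_0:\Delta=0$.

To obtain a *signal* at $x$, enrol two patients with covariates $x$ and randomize one to each arm. Then subtract their treated-minus-control difference from $\mu_1(x)-\mu_0(x)$. As in the theory for the MMR test, we take $\mu_0$ and $\mu_1$ to be known.

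**Assumption 2.1** (*Designed Enrolment*). The investigator can draw covariate values from $P_X$ and can request signals at any $x$, repeatedly if desired. Given the past, a signal requested at $x$ has a law that depends only on $x$, with mean $\Delta(x)$.

**Assumption 2.2** (*Gaussian Signals*). This law is $\mathcal N(\Delta(x),\sigma^2)$, with $\sigma$ fixed and known.

**Assumption 2.3** (*Bias Class*). One of the following holds.

- *Subgroups.* $P_X$ is uniform on $\{1,\dots,K\}$, $|\Delta|\le1$, and $K\to\infty$ as $\rho\to0$. We set $\Lambda=\log\min\{K,\rho^{-2}\}$.
- *Smooth bias.* $P_X$ is uniform on $[0,1]^d$, and $\Delta$ lies in a fixed, known Hölder ball of order $s>0$. We set $\Lambda=\frac{2d}{2s+d}\log(1/\rho)$.

An *$R$-stage design* requests signals in $R$ batches. Each batch may depend on earlier batches and on external randomness. We write $R=\infty$ when signals may be requested one at a time.

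**Definition 2.1** (*Minimal Trial Size*). Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and put $\lambda=\log\frac{1-\alpha}{\beta}$. Let $n_R(\rho)$ be the least $n$ for which some $R$-stage design and test

- never use more than $n$ signals,
- reject with probability at most $\alpha$ when $\Delta=0$, and
- accept with probability at most $\beta$ for every $\Delta$ in the class with $\|\Delta\|\ge\rho$.

### 2.2 Motivation: Not Knowing How Concentrated the Bias Is

We first record the cost of representative enrolment. The bound follows from the standard second-moment argument (Ingster and Suslina, 2003).

**Proposition 2.1** (*Representative Enrolment*). *Under Assumptions 2.1–2.3, suppose that every signal is taken at a fresh draw from $P_X$. For small $\rho$, meeting the error requirements of Definition 2.1 takes at least $c\rho^{-2}\min\{\sqrt K,\rho^{-2}\}$ signals, where $c>0$ does not depend on $\rho$ or $K$. For smooth bias, read $K=\rho^{-d/s}$.*

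All proofs are in Appendix A. The next example shows why design helps, and where the remaining difficulty lies.

**Example 2.1.** Suppose that a fraction $p$ of the subgroups has bias $\rho/\sqrt p$ and the others have none. Then $\|\Delta\|=\rho$ for every $p$. We must visit about $1/p$ subgroups to meet a biased one. We need about $\sigma^2p/\rho^2$ signals from a subgroup before its bias begins to show. The product, $\sigma^2/\rho^2$, involves neither $p$ nor $K$.

However, different values of $p$ call for different sampling depths, and $\log(1/p)$ ranges over an interval of length $\Lambda$. The question is how much work a design can share between these values.

## 3 MMR-BASED ENROLMENT AND SHARP TRIAL SIZES

Throughout, $\xi$ is standard normal, $u^\pm=\max(\pm u,0)$, and

$$c_*=\mathbb E[(\xi^2-1)^+]=\sqrt{2/(\pi e)}\approx0.484.$$

### 3.1 Enrolling While the MMR Statistic Is Positive

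Let $Z_1,Z_2,\dots$ be signals at a single value $x$. For a kernel with $k(x,x)=1$, the MMR statistic of the first $j$ signals is

$$U_j=\frac1{j(j-1)}\sum_{i\ne i'}Z_iZ_{i'} .$$

It is unbiased for $\Delta(x)^2$. Let $U_j^{(i)}$ be the same statistic with $Z_i$ left out. For signals bounded in absolute value by $B$, define

$$r_2=\frac{U_2^+}{B^2},\qquad r_j=\frac{U_j^+}{\frac1j\sum_{i=1}^j\big(U_j^{(i)}\big)^+}\quad(j\ge3),$$

with $0/0=0$. The leave-one-out statistics average to $U_j$, so $r_j\in[0,1]$.

**Algorithm 1** (*MMR-Based Enrolment, with parameters $M$ and $J\ge2$*). Repeat the following at most $M$ times, and accept if no repetition rejects.

1. Draw $x\sim P_X$ and take one signal there.
2. For $j=2,\dots,J$, take the $j$th signal at $x$. With probability $r_j$, say that $x$ *passes step $j$*. Otherwise, abandon $x$.
3. If $x$ passes step $J$, reject $H_0$ and report $x$.

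For $j\ge3$, we have $r_j=0$ when $U_j\le0$, and $r_j=1$ when all leave-one-out statistics are positive. After the initial thinning, the rule therefore randomizes only when deleting one signal could change the sign of the statistic.

**Proposition 3.1** (*Survival Identity*). *Under Assumption 2.1 with signals bounded by $B$, for every $x$ and $2\le j\le J$,*

$$\mathbb P(x\text{ passes step }j\mid x)=\mathbb E[U_j^+\mid x]/B^2 .$$

A subgroup thus survives to the end with probability at least $\Delta(x)^2/B^2$. Averaging over $x$ gives $\|\Delta\|^2/B^2$, however the bias is spread. An unbiased subgroup survives to step $j$ with probability $O(1/j)$, so its expected cost is logarithmic.

**Theorem 3.1** (*MMR-Based Enrolment for Bounded Signals*). *Suppose that Assumption 2.1 holds, with signals bounded by $B$ and of variance at most $\sigma^2$. The covariate space and the bias function are otherwise arbitrary.*

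1. *Algorithm 1 reports an $x$ with $\Delta(x)=0$ with probability at most $M\sigma^2/(\sqrt2B^2(J-1))$. In particular, this bounds its type I error. It accepts with probability at most $\exp(-M\|\Delta\|^2/B^2)$.*
2. *Fix $B$, $\sigma$ and $0<\lambda'<\lambda''$, and let $L=\log\rho^{-2}$. Take $M=\lceil\lambda'B^2/\rho^2\rceil$ and $J=\lceil\sqrt L/\rho^2\rceil$. Stop and accept if the algorithm would use more than $\lambda''c_*\sigma^2L/\rho^2$ signals. As $\rho\to0$, the type I error tends to zero, and the type II error is at most $e^{-\lambda'}+o(1)$. The latter bound is uniform over signal laws with $\|\Delta\|\ge\rho$.*

### 3.2 A Limit on Power against Diffuse and Concentrated Bias

Write $\log^{(k)}$ for the $k$-fold iterated logarithm, and set

$$F_1=\Lambda^2,\qquad F_R=2\Lambda\log^{(R-1)}\Lambda\quad(2\le R<\infty),\qquad F_\infty=c_*\Lambda .$$

Let $g_R(p)=\log^{(R)}(1/p)$ for finite $R$, and let $g_\infty=1$. Let $\pi_R$ be the probability law on $[\Lambda e^{-\Lambda},e^{-\sqrt\Lambda}]$ with density proportional to $g_R(p)/p$.

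Consider a random version of Example 2.1. Draw one random sign. Independently give each subgroup the bias $\rho/\sqrt p$, with that sign, with probability $p$, and no bias otherwise. Let $\beta(p)$ be the resulting probability of acceptance.

**Proposition 3.2** (*Power Trade-off*). *Suppose that Assumptions 2.1 and 2.2 hold on a finite set of at least $e^\Lambda$ subgroups, where $\Lambda\to\infty$ and $e^\Lambda=O(\rho^{-2})$. Fix $\nu>0$ and $R\in\{1,2,\dots,\infty\}$. Every $R$-stage design and level-$\alpha$ test using at most $\nu\sigma^2F_R/\rho^2$ signals satisfy*

$$\int\log\frac{1-\alpha}{\beta(p)}\,\pi_R(dp)\le\nu+o(1).$$

A trial therefore has a limited total error exponent, which its design distributes over the possible concentrations of the bias.

### 3.3 The Minimal Trial Size

We can now state the main result.

**Theorem 3.2** (*Sharp Trial Sizes*). *Under Assumptions 2.1–2.3, for each fixed $R\in\{1,2,\dots,\infty\}$,*

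$$n_R(\rho)=(1+o(1))\,\frac{\lambda\sigma^2}{\rho^2}\,F_R\qquad\text{as }\rho\to0 .$$

For $R=\infty$, the upper bound comes from Algorithm 1 applied to clipped block averages of the signals.

*Remark 3.1.* Our designs have vanishing type I error and spend the rest of the level $\alpha$ on an independent coin flip. Omitting the coin replaces $\lambda$ by $\log(1/\beta)$. The lower bound shows that, to first order, the level cannot be put to better use.

*Remark 3.2.* Enrolling in pairs loses nothing. Suppose that an outcome under treatment $a$ has law $\mathcal N(f(x)+(a-\frac12)\tau(x),\sigma^2/2)$, so that a pair gives a signal of variance $\sigma^2$. Even if $f$ is known, one patient in either arm is equivalent to a signal of variance $2\sigma^2$. Theorem 3.2 with this variance shows that adaptive treatment allocation still needs $(2+o(1))n_R(\rho)$ patients.

## 4 RELATED WORK

**Falsification of observational studies**: We take the null hypothesis from Hussain et al. (2023), whose statistic builds on Muandet et al. (2020). De Bartolomeis et al. (2024) allow a tolerance for small biases. Fawkes et al. (2025) show that validating a study is impossible without further assumptions, and Cui and Yang (2026) assess observational CATE estimates with a trial. Sun and Dubey (2026) obtain a root-$n$ separation rate in a fixed kernel discrepancy, which is weaker than the $L_2$ norm used here. These works take the sample as given. Gao et al. (2026) and Li et al. (2026) study the choice of trial participants, for estimation and for scale-up decisions respectively.

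**Adaptive search for rare effects**: Sampling a few items deeply and many items shallowly is Levin's work investment strategy (Levin, 1987; Goldreich, 2014). Blanca et al. (2023) use it to test an averaged divergence with polylogarithmic overhead. A routine application to our problem gives $O(\rho^{-2}\log^3(1/\rho))$, and our one-stage design is a tuned version of it. Malloy et al. (2013) and Castro (2014) give lower bounds for a given fraction and size of effects, of order $\rho^{-2}$ in our notation. For two-point mixtures of coins, Jamieson et al. (2016) adapt to unknown parameters at the price of logarithmic factors. Our multi-stage designs use successive screening, as in Haupt et al. (2011). Iterated logarithms also govern best-arm identification in few rounds (Agarwal et al., 2017). To our knowledge, the sequential lower bound and the constants in Theorem 3.2 are new.

**Stopping rules**: Proposition 3.1 uses the reverse martingale property of U-statistics (Berk, 1966). Reverse martingales are used in a related way to simulate events of unknown probability (Łatuszyński et al., 2011). Lee and Valiant (2021) estimate the fraction of positively biased coins with a rule that abandons a coin once its majority turns. Our rule roughly abandons a subgroup once its absolute $z$-score falls below one. Such square-root boundaries go back to Breiman (1967) and Shepp (1967).

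## 5 DISCUSSION & LIMITATIONS

Narrow inclusion criteria are usually seen as a weakness of trials. For falsification, a random collection of narrow criteria, with unequal numbers of patients, can be far more efficient than a representative sample. Theorem 3.2 gives the limit of this gain in the Gaussian model, and the value of each additional stage.

Our model counts enrolled patients, but not the screening needed to find them, which may be substantial for rare subgroups. It also ignores estimation error in the observational CATE. The matching lower bounds are proved only for Gaussian signals. The asymptotics are logarithmic, so the leading terms may be inaccurate at realistic sample sizes, and we report no experiments. Finally, as with the MMR test, a rejection does not reveal which validity assumption failed.

# APPENDIX

## A Proofs

### A.1 Two Properties of the Bias Classes

In the Gaussian arguments, we divide the signals, $\Delta$ and $\rho$ by $\sigma$ and keep $\Lambda$ unchanged. Thus $\sigma=1$, $\Lambda\to\infty$ and $e^\Lambda=O(\rho^{-2})$. We write $u\wedge v=\min(u,v)$.

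**Lemma A.1.** *Under Assumption 2.3, the following hold for small $\rho$.*

1. *There is a constant $C_0$ such that, with $v^2=C_0\rho^2e^\Lambda$, every $\Delta$ in the class with $\|\Delta\|\ge\rho$ satisfies $\mathbb E[\Delta(X)^2\wedge v^2]\ge\rho^2$.*
2. *For each $\varepsilon>0$ there are a constant $c>0$ and $K'\ge e^\Lambda$ functions $0\le b_i\le1$, with disjoint supports and $\|b_i\|^2\ge(1-\varepsilon)/K'$, such that $\sum_i\theta_ib_i$ is in the class whenever $\max_i\theta_i^2\le c\rho^2e^\Lambda$.*

*Proof.* Both claims are invariant under the rescaling, so we use the original units.

For subgroups, take $C_0=1$. If $|\Delta|\le v$ everywhere, part 1 is immediate. Otherwise $v<1$, so $v^2=K\rho^2$, and one subgroup alone contributes $\rho^2$. For part 2, use the subgroup indicators.

For smooth bias, part 1 is again immediate unless $|\Delta(x_0)|>v$ at some point. Take a cube in $[0,1]^d$ that contains $x_0$ and has side $c_1v^{1/s}$. For small $c_1$, the Taylor polynomial $Q$ of $\Delta$ at $x_0$ is within $v/4$ of $\Delta$ on this cube. By equivalence of norms on polynomials of bounded degree, $|Q|$ exceeds half its maximum on a fixed fraction of the cube. Hence

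$$\mathbb E[\Delta^2\wedge v^2]\ge c_2v^{2+d/s}=c_2C_0^{1+d/(2s)}\rho^2,$$

and a large $C_0$ suffices.

For part 2, take a smooth $0\le b\le1$, compactly supported in $(0,1)^d$, with $\int b^2\ge1-\varepsilon$. Place a rescaled copy in each of $K'=m^d$ equal cubes, where $m=\lceil e^{\Lambda/d}\rceil$. The Hölder norm of $\sum_i\theta_ib_i$ is $O(m^s\max_i|\theta_i|)$, and $m^{2s}\rho^2e^\Lambda=O(1)$. ∎

### A.2 Proof of Proposition 2.1

Use the subgroup indicators, or the bumps above with $\varepsilon=1/2$ and $m=\lfloor c_3\rho^{-1/s}\rfloor$ for a small $c_3$. Let $K'$ be their number. Put $\Delta=2\rho\sum_i\eta_ib_i$ with independent random signs $\eta_i$. This function is in the class and has norm at least $\rho$.

Let $\mathcal L$ be the likelihood ratio of the mixture for $n$ signals, and let $\Delta'$ be an independent copy of $\Delta$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and $\|b_i\|^2\le1/K'$,

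$$\mathbb E_0\mathcal L^2=\mathbb E\Big[\big(\mathbb E_Xe^{\Delta(X)\Delta'(X)}\big)^n\Big]\le e^{16n\rho^4}\,\mathbb E e^{n\langle\Delta,\Delta'\rangle}\le\exp\big(16n\rho^4+8n^2\rho^4/K'\big).$$

Below the stated sample size, with $c$ small, the total variation distance to the null is less than $1-\alpha-\beta$. ∎

### A.3 Proof of Proposition 3.1

Fix $x$. Let $\mathcal S_j$ be the $\sigma$-field generated by the unordered sample $\{Z_1,\dots,Z_j\}$. We show by induction that

$$\mathbb E[r_2\cdots r_j\mid\mathcal S_j]=U_j^+/B^2.$$

For $j=2$ this is the definition of $r_2$. For $j\ge3$, the variable $r_j$ is $\mathcal S_j$-measurable, and $\mathcal S_j\subset\sigma(\mathcal S_{j-1},Z_j)$. Conditioning first on the larger $\sigma$-field gives

$$\mathbb E[r_2\cdots r_j\mid\mathcal S_j]=\frac{r_j}{B^2}\,\mathbb E[U_{j-1}^+\mid\mathcal S_j]=\frac{r_j}{B^2}\cdot\frac1j\sum_i\big(U_j^{(i)}\big)^+=\frac{U_j^+}{B^2}.$$

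The middle equality is exchangeability. Taking expectations completes the proof. ∎

### A.4 Proof of Theorem 3.1

*Part 1.* If $\Delta(x)=0$, then $U_J$ has mean zero and variance at most $2\sigma^4/(J(J-1))$. Hence

$$\mathbb E[U_J^+\mid x]=\tfrac12\mathbb E[|U_J|\mid x]\le\frac{\sigma^2}{\sqrt2(J-1)}.$$

Proposition 3.1 and a union bound give the first claim. In general $\mathbb E[U_J^+\mid x]\ge\Delta(x)^2$. Each repetition therefore rejects, independently, with probability at least $\|\Delta\|^2/B^2$.

*Part 2.* By part 1, the type I error is $O(L^{-1/2})$.

To bound the cost, fix $x$ and write $\theta=\Delta(x)$ and $\zeta_i=Z_i-\theta$. Then $U_j=\theta^2+2\theta\bar\zeta_j+U_j^0$, where

$$(j-1)U_j^0=\Big(j^{-1/2}\sum_{i\le j}\zeta_i\Big)^2-\frac1j\sum_{i\le j}\zeta_i^2 .$$

These variables are bounded in $L^2$, uniformly over signal laws. Along any sequence of laws whose variances tend to some $w\le\sigma^2$, they converge in distribution to $w(\xi^2-1)$ as $j\to\infty$, by the Lindeberg theorem. It follows that, uniformly over signal laws,

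$$\mathbb E[U_j^+\mid x]\le\theta^2+\frac{2\sigma|\theta|}{\sqrt j}+\frac{c_*\sigma^2+o(1)}{j}\qquad(j\to\infty).$$

Let $r=\|\Delta\|\in[\rho,B]$. By Proposition 3.1, the number $T\le J$ of signals used in one repetition satisfies

$$\mathbb ET\le2+B^{-2}\big(Jr^2+4\sigma r\sqrt J+(c_*\sigma^2+o(1))\log J\big).$$

Consider the first $M'=\lceil\lambda'B^2/r^2\rceil\le M$ repetitions, each run to completion. With probability at least $1-e^{-\lambda'}$, one of them rejects. Since $M'r^2=O(1)$, their total cost has mean at most

$$O\big(\rho^{-2}+J+\sqrt J/\rho\big)+(\lambda'c_*\sigma^2+o(1))\frac{L}{\rho^2}=(\lambda'c_*\sigma^2+o(1))\frac L{\rho^2}.$$

Its variance is at most $J$ times its mean, which is $o(L^2/\rho^4)$. By Chebyshev's inequality, these repetitions fit within the budget with probability $1-o(1)$. ∎

### A.5 Proof of Proposition 3.2

Let $n=\nu F_R/\rho^2$ and $a=\rho/\sqrt p$, and define

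$$L_a(t,w)=\exp(aw-a^2t/2).$$

Suppose that the design takes $T_i$ signals, with sum $W_i$, from subgroup $i$. The design's own choices cancel from likelihood ratios. The alternative with positive sign therefore has likelihood ratio

$$\mathcal L_a=\prod_i\big(1-p+pL_a(T_i,W_i)\big).$$

The negative sign gives $\mathcal L_{-a}$.

All expectations in this section are under the null. We write $o_1(y)$ for a random variable whose expected absolute value is $o(y)$, uniformly over designs. We will show that, for every small $\varepsilon>0$,

$$-\int\tfrac12\big(\log\mathcal L_a+\log\mathcal L_{-a}\big)\,\pi_R(dp)\le\frac{\nu}{1-\varepsilon}+o_1(1).\tag{1}$$

This suffices. The acceptance event $\mathcal A$ has null probability at least $1-\alpha$, so Jensen's inequality gives

$$\log\beta(p)\ge\log(1-\alpha)+\tfrac12\mathbb E[\log\mathcal L_a+\log\mathcal L_{-a}\mid\mathcal A].$$

Integrating over $p$, applying (1) and letting $\varepsilon\to0$ proves the proposition.

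Two elementary facts will be used. First, for $p\le1/2$ and $0\le\tilde\ell\le\ell$,

$$-\log(1-p+p\ell)\le p(1-\tilde\ell)+p^2(1-\tilde\ell)^2.\tag{2}$$

Second, the normalizing constant $N_R=\int g_R(p)\,dp/p$ of $\pi_R$ satisfies $N_\infty\sim\Lambda$, and $2N_R\sim F_R$ for finite $R$.

#### A.5.1 Fully sequential designs

For $a>0$ and $H\ge e$, define

$$G_a(t,w)=2-L_a(t,w)\wedge H-L_{-a}(t,w)\wedge H,\qquad V_a(t,w)=2\big(L_{-a}(t,|w|)-1+a|w|\big).$$

The function $G_a$ is what arises from (2). The correction $V_a$ is a submartingale under the null, chosen to make the next inequality hold.

**Lemma A.2.** *There are absolute constants $H\ge e$ and $\kappa>0$ such that, for all $t>0$ and $w\in\mathbb R$,*

$$\int_0^\infty(G_a+V_a)(t,w)\,\frac{da}{a^3}\le\frac t{c_*}+\kappa(w^2-t).$$

*Moreover, $(G_a+V_a)(t,w)\ge-Ha^3|w|^3$.*

*Proof.* By symmetry, take $w\ge0$. Then

$$G_a+V_a=L_{-a}-L_a\wedge H+2aw.$$

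If $aw\le1$, this is at least $2(aw-\sinh aw)\ge-(aw)^3$. If $aw>1$, it is at least $-H$. This proves the second claim.

By scaling, the integral equals $tI_H(w/\sqrt t)$, where $I_H(z)$ is its value at $(t,w)=(1,z)$. We must show that $I_H(z)\le1/c_*+\kappa(z^2-1)$.

Without truncation, the integral is

$$I(z)=2\int_0^\infty\big(az-e^{-a^2/2}\sinh az\big)\frac{da}{a^3}.$$

Differentiating under the integral gives

$$I(0)=I''(0)=0,\qquad I'(0)=\sqrt{2\pi},\qquad I'''(z)=-\sqrt{2\pi}\,e^{z^2/2}.$$

Thus $I$ is concave on $[0,\infty)$. The function $(1-u)^2e^{u^2/2}$ has antiderivative $(u-2)e^{u^2/2}$, so Taylor's formula yields

$$I(1)=\sqrt{2\pi}\Big(1-\frac12\int_0^1(1-u)^2e^{u^2/2}du\Big)=\frac{\sqrt{2\pi e}}2=\frac1{c_*}.$$

Similarly,

$$I'(1)=\sqrt{2\pi}\Big(1-\int_0^1(1-u)e^{u^2/2}du\Big)\ge\sqrt{2\pi}\,(1-\sqrt e/2)>0.$$

Put $\kappa=I'(1)/2$. Concavity and $z-1\le(z^2-1)/2$ give $I(z)\le1/c_*+\kappa(z^2-1)$.

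It remains to restore the truncation. Substitute $u=az$. For $z\ge1$, the resulting integrand of $I_H(z)/z^2$ is uniformly bounded on $(0,1]$, and is at most $(1+H+2u)/u^3$ in absolute value on $(1,\infty)$. By dominated convergence,

$$\lim_{z\to\infty}\frac{I_H(z)}{z^2}=\int_0^\infty\big(e^{-u}-e^u\wedge H+2u\big)\frac{du}{u^3}.$$

The right side tends to $-\infty$ as $H\to\infty$. Hence there are $H_0\ge e$ and $z_0\ge1$ with $I_{H_0}\le0$ on $[z_0,\infty)$.

Take $H=\max\{H_0,e^{z_0^2/2}\}$. On $[z_0,\infty)$ we have $I_H\le I_{H_0}\le0$. On $[0,z_0]$ we have $I_H=I$, because $L_a(1,z)\le e^{z^2/2}$. The required inequality holds on both ranges. ∎

We now prove (1) for $R=\infty$. Here $n\rho^2=\nu c_*\Lambda$.

*Step 1: freezing heavily sampled subgroups.* Let $t_1=\lceil1/(\Lambda\rho^2)\rceil$. Let $(\tilde T_i,\tilde W_i)$ be the count and sum for subgroup $i$, ignoring all signals after its $t_1$th. Both $\tilde W_i$ and $\tilde W_i^2-\tilde T_i$ evolve as martingales during the trial, so $\mathbb E\tilde W_i^2=\mathbb E\tilde T_i$.

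When the current sum is $w$, an increment of $\tilde W_i^2-\tilde T_i$ has conditional variance $4w^2+2$. There are at most $t_1$ increments, so Doob's inequality gives

$$\mathbb E(\tilde W_i^2-\tilde T_i)^2\le18t_1\mathbb E\tilde T_i .$$

Consequently $\mathbb E\tilde W_i^4\le38t_1\mathbb E\tilde T_i$. By Cauchy–Schwarz, $\mathbb E|\tilde W_i|^3\le7\sqrt{t_1}\,\mathbb E\tilde T_i$.

Martingales of different subgroups are orthogonal, since only one moves at a time. As $t_1=o(n)$ and $\rho\sqrt{t_1}\to0$, we obtain

$$\sum_i(\tilde W_i^2-\tilde T_i)=o_1(n),\qquad\rho\sum_i|\tilde W_i|^3=o_1(n).\tag{3}$$

*Step 2: linearizing the likelihood ratio.* Put $\tilde\ell_i=L_a(\tilde T_i,\tilde W_i)\wedge H$, and apply (2) to every subgroup with $T_i\le t_1$. There are at most $n/t_1=O(\Lambda^2)$ other subgroups. Each contributes at most $2p\le p(1-\tilde\ell_i)+(H+2)p$ to $-\log\mathcal L_a$. Hence

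$$-\log\mathcal L_a\le p\sum_i(1-\tilde\ell_i)+p^2\sum_i(1-\tilde\ell_i)^2+O(p\Lambda^2).$$

The bound $|1-e^y\wedge H|\le H(|y|\wedge1)$ gives $(1-\tilde\ell_i)^2\le H^2a^2(2\tilde W_i^2+\tilde T_i)$. The quadratic term therefore has mean at most $3H^2p^2a^2n=O(p\Lambda)$. Both errors vanish uniformly, because $p\le e^{-\sqrt\Lambda}$. The same argument applies to $-a$.

For every $a>0$, write $\mathbf G_a=\sum_iG_a(\tilde T_i,\tilde W_i)$ and $\mathbf V_a=\sum_iV_a(\tilde T_i,\tilde W_i)$. Changing variables from $p$ to $a$ shows that the left side of (1) is at most

$$\frac{\rho^2}{N_\infty}\int_{\mathcal I}\mathbf G_a\frac{da}{a^3}+o_1(1),\tag{4}$$

where $\mathcal I\subset[\rho,\infty)$ is the range of $a$.

*Step 3: adding submartingales.* Let $(\mathsf B_t)$ be a standard Brownian motion. The processes $L_{\pm a}(t,\mathsf B_t)$ are martingales, so $G_a(t,\mathsf B_t)$ is a submartingale.

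The function $f(t,y)=e^{-ay-a^2t/2}-1+ay$ satisfies $f_t+\frac12f_{yy}=0$, and $0\le f_y\le a$ for $y\ge0$. By the Itô–Tanaka formula, $V_a(t,\mathsf B_t)=2f(t,|\mathsf B_t|)$ is also a submartingale.

Each retained signal advances one subgroup by a unit Brownian increment. Thus $\mathbf G_a$ and $\mathbf V_a$ are terminal values of submartingales that start at zero. Both $G_a$ and $V_a$ are $2Ha$-Lipschitz in $w$, so each martingale part has variance at most $4H^2a^2n$. Therefore $\mathbb E[\mathbf G_a^-+\mathbf V_a^-]\le4Ha\sqrt n$, and

$$\mathbb E\int_\rho^\infty(\mathbf G_a^-+\mathbf V_a^-)\frac{da}{a^3}\le\frac{4H\sqrt n}{\rho}=o(n).$$

*Step 4: conclusion.* Apply Step 3, then both parts of Lemma A.2, then (3). Unsampled subgroups contribute zero, so

$$\begin{aligned}\int_{\mathcal I}\mathbf G_a\frac{da}{a^3}&\le\int_\rho^\infty(\mathbf G_a+\mathbf V_a)\frac{da}{a^3}+o_1(n)\\&\le\sum_i\Big[\frac{\tilde T_i}{c_*}+\kappa(\tilde W_i^2-\tilde T_i)+H\rho|\tilde W_i|^3\Big]+o_1(n)\\&\le\frac n{c_*}+o_1(n).\end{aligned}$$

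Since $\rho^2n/(c_*N_\infty)\to\nu$, substituting into (4) proves (1).

#### A.5.2 Designs with finitely many stages

The two signs are symmetric, so we treat the positive one. Let $t_{ir}$ be the number of signals taken from subgroup $i$ in stage $r$. Let $\ell_{ir}$ be their likelihood ratio for mean $a$ against mean zero, and put $u_{ir}=a^2t_{ir}$. Given the earlier stages, the $\ell_{ir}$ are independent over $i$, and

$$\mathbb E\big[\ell_{ir}\mathbf 1\{\ell_{ir}>e^h\}\mid\text{past}\big]=\Psi(u_{ir},h),\qquad\text{where }\Psi(u,h)=\mathbb P(u/2+\sqrt u\,\xi>h).$$

*Step 1: truncation.* Set $h_r=(1-\varepsilon)g_{R+1-r}(p)$ for $1\le r\le R$. These thresholds tend to infinity uniformly in $p$. Define

$$\tilde\ell_{ir}=\prod_{q\le r}\ell_{iq}\mathbf 1\{\ell_{iq}\le e^{h_q}\},\qquad\tilde\ell_{i0}=1,\qquad D_{ir}=\tilde\ell_{i,r-1}-\tilde\ell_{ir}.$$

For $r\ge2$ and large $\Lambda$,

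$$\tilde\ell_{i,r-1}\le e^{h_1+\dots+h_{r-1}}\le g_{R+1-r}^{\,1-\varepsilon/2},\qquad g_R\le\log g_{R+1-r}\le g_{R+1-r}^{\,\varepsilon/2}.$$

It follows that, for all $r\ge1$,

$$g_R\,\tilde\ell_{i,r-1}\le\frac{h_r}{1-\varepsilon},\qquad\tilde\ell_{i,r-1}\le\log(1/p).\tag{5}$$

*Step 2: removing fluctuations.* The conditional second moment of $1-\ell_{ir}\mathbf 1\{\ell_{ir}\le e^{h_r}\}$ is at most $2e^{h_r}u_{ir}$. Indeed, it is at most $e^{u_{ir}}-1$ when $u_{ir}\le1$, and at most $e^{h_r}+1$ otherwise. Using $e^{h_r}\le p^{-1+\varepsilon}$ and $\sum_{i,r}u_{ir}\le n\rho^2/p$,

$$p^2\sum_{i,r}\mathbb ED_{ir}^2\le2p^\varepsilon\log^2(1/p)\,n\rho^2=o(1),$$

uniformly in $p$.

Apply (2) with $1-\tilde\ell_{iR}=\sum_rD_{ir}$. The last display controls the quadratic term, up to a factor $R$. It also bounds the variance incurred by replacing each $D_{ir}$ with its conditional mean. Hence, uniformly in $p$,

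$$-\log\mathcal L_a\le p\sum_{i,r}\tilde\ell_{i,r-1}\Psi(u_{ir},h_r)+o_1(1).\tag{6}$$

*Step 3: integrating over $p$.* We claim that, uniformly in $y>0$,

$$\int h_r(p)\,\Psi\big(y/p,h_r(p)\big)\,dp\le\big(\tfrac12+o(1)\big)y,\tag{7}$$

where the integral runs over the support of $\pi_R$. Fix $\eta\in(0,1)$, and write $u=y/p$ and $h=h_r(p)$.

Where $u\le2(1-\eta)h$, we have, for large $h$,

$$\Psi(u,h)\le e^{-\eta^2h^2/(2u)}\le e^{-\eta^2h/8}e^{-p/y}.$$

This region contributes $o(y)$. In the remaining region, $p\,h_r(p)<y/(2(1-\eta))$. Since $\frac{d}{dp}(p\,h_r)\ge h_r-1$, that region contributes at most $(1+o(1))y/(2(1-\eta))$. Letting $\eta\to0$ proves (7).

Combine (5), (6) and (7), with $y=\rho^2t_{ir}$:

$$-\int\log\mathcal L_a\,\pi_R(dp)\le\frac{(1+o(1))\rho^2n}{2(1-\varepsilon)N_R}+o_1(1)=\frac\nu{1-\varepsilon}+o_1(1).$$

This proves (1), and with it the proposition. ∎

### A.6 Proof of Theorem 3.2

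#### A.6.1 Lower bounds

Fix a small $\varepsilon>0$ and take the functions $b_i$ of Lemma A.1. If $\Delta=\sum_i\theta_ib_i$, a signal at a point $x$ in the support of $b_i$ can be simulated from $Z\sim\mathcal N(\theta_i,1)$ as

$$b_i(x)Z+\sqrt{1-b_i(x)^2}\,\xi .$$

Outside these supports, signals are pure noise. Every design thus induces a design on $K'$ subgroups, with no more signals or stages.

Draw $\theta$ as in Proposition 3.2, with $\tilde\rho^2=\rho^2/(1-2\varepsilon)$ in place of $\rho^2$. Then $\theta_i^2\le\tilde\rho^2e^\Lambda/\Lambda$, so $\Delta$ is in the class for small $\rho$. Since $K'p\ge\Lambda\to\infty$, Chebyshev's inequality gives $\|\Delta\|\ge\rho$ with probability $1-o(1)$, uniformly in $p$.

A procedure meeting Definition 2.1 therefore has $\beta(p)\le\beta+o(1)$, uniformly in $p$. If such procedures use at most $\nu F_R/\tilde\rho^2$ signals along a sequence $\rho\to0$, Proposition 3.2 forces $\nu\ge\lambda$. Letting $\varepsilon\to0$ proves the lower bound.

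#### A.6.2 Upper bound for sequential designs

For every $R$, it suffices to achieve type I error $\delta=o(1)$ and type II error at most $e^{-\lambda'}+o(1)$, for an arbitrary fixed $\lambda'>\lambda$. An additional independent rejection with probability $\alpha-\delta$ then gives level $\alpha$. The type II error becomes at most $(1-\alpha)e^{-\lambda'}+o(1)$, which is eventually below $\beta$.

Let $v$ be as in Lemma A.1 and let $m=\lceil1/(\rho^2e^\Lambda)\rceil$. Then $\sqrt m\,v\le C$ for a constant $C$, and $m\rho^2$ is of order $e^{-\Lambda}$. Combine $m$ signals at the same $x$ into one new signal by clipping $\sqrt m\,\bar Z$ to $[-B,B]$.

The new signal has variance at most one. Its mean is $\phi(\sqrt m\,\Delta(x))$, where $\phi$ is odd and $\phi'(y)=\mathbb P(|y+\xi|<B)$. Choose a fixed $B$ such that $\phi'\ge1-\varepsilon$ on $[-C,C]$. The new bias vanishes under the null. When $\|\Delta\|\ge\rho$, Lemma A.1 shows that its squared norm is at least $\rho'^2=(1-\varepsilon)^2m\rho^2$.

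Apply part 2 of Theorem 3.1 with $\rho'$. The number of original signals used is at most

$$m\cdot\frac{\lambda''c_*\log\rho'^{-2}}{\rho'^2}=\frac{\lambda''c_*(\Lambda+O(1))}{(1-\varepsilon)^2\rho^2}.$$

Now let $\varepsilon\to0$ and $\lambda',\lambda''\to\lambda$.

#### A.6.3 Upper bounds for finitely many stages

Draw $x_1,\dots,x_M$ independently from $P_X$, where $M=\lceil\lambda'v^2/\rho^2\rceil$. Thus $\log M=\Lambda+O(1)$ and $M=O(\rho^{-2})$. Put

$$y_1=\Lambda^{-1/2},\qquad y_j=j-1\quad(j\ge2),\qquad w_j=\lambda'\Delta(x_j)^2/\rho^2.$$

Call $j$ *strong* if $w_j\ge y_j$. For every $w\ge0$,

$$\#\{j\le M:y_j\le w\}\ge w\wedge M-y_1.\tag{8}$$

The $w_j$ are i.i.d., so (8) and Lemma A.1 show that the expected number of strong indices is at least $\lambda'-y_1$. A strong index therefore exists with probability at least $1-e^{-\lambda'}-o(1)$.

To *test $j$ at threshold $c$*, take

$$\big\lceil\lambda'(c+\sqrt c)^2/(\rho^2y_j)\big\rceil=O\big(c^2/(\rho^2y_j)\big)$$

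fresh signals at $x_j$. The index passes if their $z$-score exceeds $c$ in absolute value. An unbiased index passes with probability at most $e^{-c^2/2}$. A strong index fails with probability at most $\mathbb P(\xi>\sqrt c)$. All thresholds below tend to infinity.

*One stage.* Test each $j$ at $c_j=\sqrt{2\log(j\Lambda^2)}$, and reject if any index passes. The type I error is at most $\Lambda^{-2}\sum_{j\le M}1/j=o(1)$. The type II error is at most $e^{-\lambda'}+o(1)$. The cost is at most

$$M+(1+o(1))\frac{\lambda'}{\rho^2}\sum_{j\le M}\frac{2\log(j\Lambda^2)}{y_j}=(1+o(1))\frac{\lambda'\Lambda^2}{\rho^2}.$$

*$R\ge2$ stages.* Treat the indices $j\le\Lambda^6$ as in the one-stage design, at cost $o(\Lambda/\rho^2)$. For the other indices, define thresholds

$$\gamma_R=2\sqrt\Lambda,\qquad\gamma_r=2\sqrt{\log\gamma_{r+1}}\quad(r<R).$$

Then $e^{-\gamma_r^2/2}=\gamma_{r+1}^{-2}$ and $\gamma_1^2\sim2\log^{(R-1)}\Lambda$. In stage $r$, test at $\gamma_r$ every index $j>\Lambda^6$ that passed all earlier stages.

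Reject if an index $j\le\Lambda^6$ passes, or if any other $z$-score, in any stage, exceeds $\gamma_R$ in absolute value. Allow at most $\gamma_1\Lambda/\rho^2$ signals in total after the first stage, and stop if the next stage would exceed this allowance.

The type I error is at most $o(1)+RMe^{-2\Lambda}=o(1)$. The total cost is at most $(1+o(1))\lambda'\gamma_1^2\Lambda/\rho^2$, which equals $(1+o(1))\lambda'F_R/\rho^2$.

To bound the type II error, let $\Gamma=\mathbb E[\Delta^2\wedge v^2]/\rho^2$ and distinguish two cases.

*Case $\Gamma\ge\Lambda^2$.* By (8), the expected number of indices with $w_j\ge\Lambda y_j$ is at least $\lambda'\Gamma/\Lambda-1$, which tends to infinity. Such an index exists with probability $1-o(1)$, and it is strong. If $j>\Lambda^6$, the mean of its first $z$-score has absolute value at least $\gamma_1\sqrt\Lambda$, which is much larger than $\gamma_R$. The first stage thus rejects with probability $1-o(1)$.

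*Case $\Gamma<\Lambda^2$.* A strong index passes all its tests with probability $1-o(1)$. It therefore suffices to show that the design, run without the allowance, rarely exceeds it.

Call an index $j>\Lambda^6$ *visible* if $\Delta(x_j)^2\ge\rho^2y_j/\Lambda^3$. For large $\Lambda$, this threshold is below $v^2$. By Markov's inequality, $j$ is visible with probability at most $\Lambda^5/y_j$. After the first stage, visible indices have expected cost at most

$$\sum_{j>\Lambda^6}\frac{\Lambda^5}{y_j}\cdot O\Big(\frac{\Lambda}{\rho^2y_j}\Big)=O(\rho^{-2}).$$

For an index that is not visible, every $z$-score has mean $O(1/\Lambda)$. It passes stage $r<R$ with probability at most $2e^{-\gamma_r^2/2}=2\gamma_{r+1}^{-2}$. Its expected cost in stage $r+1$ is therefore $O(1/(\rho^2y_j))$.

Summing over indices and stages gives an expected cost of $O(\Lambda/\rho^2)$ after the first stage. By Markov's inequality, the allowance is exceeded with probability $O(1/\gamma_1)=o(1)$.

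In both cases the type II error is at most $e^{-\lambda'}+o(1)$, uniformly over the alternatives. Letting $\lambda'\to\lambda$ completes the proof. ∎
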